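# Multivariate Extremes Over an Unobserved Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taking componentwise maxima over a random number of observations distorts their extremal dependence. The existing method for undoing the distortion requires the counts, and the maxima alone do not suffice. We show that each count can be replaced by one bit: whether the maxima of two given components come from the same observation. Unless these components are comonotone, the maxima and this bit identify both the distribution of the count and that of the individual observations. The proof rests on an inversion formula that needs no smoothness or tail assumption. From it we derive a rank-based estimator of the Pickands function of the individual observations. It attains the minimax rate for light- and heavy-tailed counts without knowing their distribution, and observing the counts cannot improve that rate.

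*MSC:* Primary 62G32, 62G05, 62C20; secondary 60G70.

*Keywords:* Extremal concurrence; identifiability; inverse problem; Kendall distribution; minimax rate; Pickands dependence function.

## 1. Introduction and background

Multivariate extreme-value theory describes how the components of a random vector become large together. Often the vector itself is not stored. What remains of an observation period is the largest value of each component, taken over a number of events that varies between periods.

We begin with notation. Maxima and inequalities of vectors are componentwise, $\|\cdot\|_\infty$ is the supremum norm, and $\mathcal S_d$ is the unit simplex. For a distribution function $F$ we write $\bar F=1-F$ and $F^\circ(\boldsymbol x)=F(x_1,x_2,\infty,\dots,\infty)$.

Let $\boldsymbol X,\boldsymbol X_1,\boldsymbol X_2,\dots$ be iid in $\mathbb R^d$, $d\ge2$, with distribution $F$ and continuous margins $F_j$. Set
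$$
\ell_F(\boldsymbol z)=\mathbb P\{\bar F_j(X_j)<z_j\text{ for some }j\},\qquad \ell^\circ_F(p)=\ell_F(p,p,0,\dots,0).
$$
The pair $(X_1,X_2)$ is comonotone if and only if $\ell^\circ_F(p)=p$ for all $p\in(0,1)$. When it exists, $L(\boldsymbol z)=\lim_{p\downarrow0}\ell_F(p\boldsymbol z)/p$ is the stable-tail dependence function. Its restriction $A_F$ to $\mathcal S_d$ is the Pickands function.

Let $N\ge1$ be an integer-valued random variable independent of the $\boldsymbol X_i$. The distribution $H$ of $\boldsymbol M=\max_{i\le N}\boldsymbol X_i$ satisfies
$$
\bar H=\phi(\bar F),\qquad \phi(p)=1-\mathrm E(1-p)^N. \tag{1.1}
$$
The function $\phi$ is an increasing concave bijection of $[0,1]$ that determines the law of $N$. We denote its inverse by $\Psi$.

Hashorva, Padoan and Rizzelli (2021) studied the extremes of $\boldsymbol M$. When $\mathbb P(N>y)$ is regularly varying with index $-\alpha$, $\alpha\in(0,1)$, they showed that the stable-tail dependence function of $H$ is $L^\alpha(\boldsymbol z^{1/\alpha})$. They recover $A_F$ by estimating $\alpha$ from the counts and inverting this relation. Their large-sample theory assumes exact draws from the limit model.

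The counts cannot simply be dropped, because the pairs $(F,N)$ and $(H,1)$ generate the same maxima. Yet an archive of maxima typically lists the sizes and dates of the largest events, and not the number of events. We therefore ask: **can the inversion be carried out with the dates in place of the counts?** We use only the indicator
$$
D=\mathbf 1\{M_1\text{ and }M_2\text{ are attained by different observations}\}.
$$

The first purpose of this paper is to show that the law of $(\boldsymbol M,D)$ determines both $F$ and the law of $N$, unless $(X_1,X_2)$ is comonotone (Theorems 2.1 and 2.2). The second is to show that, for estimating $A_F$, this bit is as good as the count up to a constant factor (Theorem 3.2). For counts with tail index $\alpha<1$ and second-order exponent $\rho$, the minimax rate is $n^{-\rho/(2\rho+\alpha)}$ with or without the counts. From the maxima alone there is no uniformly consistent estimator.

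Occurrence times were introduced into likelihood inference for maxima by Stephenson and Tawn (2005). The closest work is that of Dombry, Ribatet and Stoev (2018). For a fixed sample size $m$ they note that $\mathbb P(D=0)=m\,\mathrm E\{F^\circ(\boldsymbol X)^{m-1}\}$, and they prove that its max-stable limit is Kendall's $\tau$. The transformation $L\mapsto L^\alpha(\cdot^{1/\alpha})$ multiplies $1-\tau$ by $\alpha$ (Capéraà, Fougères and Genest, 2000). Together these facts suggest that $D$ carries information on $\alpha$. Our formula is an exact, non-asymptotic version of this suggestion, and it recovers the whole count distribution.

Solving a differential equation driven by the Kendall distribution is the idea of Genest and Rivest (1993) for Archimedean copulas. Even in the Archimax class, the maxima alone leave a power undetermined (Chatelain, Fougères and Nešlehová, 2020; Dietrich and Trutschnig, 2026). Herrmann et al. (2026) study the forward problem for (1.1). Unobserved counts have also been treated using two order statistics (Song, 2004), density discontinuities in auctions (Guerre and Luo, 2022), and components that are independent given the count (arXiv:2612.21751). To our knowledge, neither the identification for arbitrary $F$ nor the minimax rate for aggregated data was known.

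Section 2 presents the inversion formula and the identification result. Section 3 constructs the estimator and establishes its optimality. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2. Main Results

### 2.1. An inversion formula

For $t\in(0,1)$ define
$$
S=1-H^\circ(\boldsymbol M),\qquad \Delta_H(t)=t-\mathbb P(S<t),\qquad \Delta_F(t)=t-\mathbb P\{1-F^\circ(\boldsymbol X)<t\}.
$$
Thus $\Delta_H(t)$ is the excess of the Kendall distribution function of $H^\circ$ over the identity, evaluated at $1-t$. It depends only on the law of the observed maxima.

**Theorem 2.1.** *For every $F$ with continuous margins, every count distribution and every $p\in(0,1)$,*
$$
\Delta_H(\phi(p))=\phi'(p)\Delta_F(p)\ \ge\ \phi'(p)\{\ell^\circ_F(p)-p\}. \tag{2.1}
$$
*Moreover,*
$$
\mathbb P(D=1,\,S\in\mathrm dt)=a(t)\,\Delta_H(t)\,\mathrm dt,\qquad a:=\Psi''/\Psi'. \tag{2.2}
$$

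The equality in (2.1) is the transformation rule for Kendall distributions under distortions (Genest and Rivest, 2001). The new statement is (2.2), in which $F$ does not appear. If $\Delta_H>0$ on $(t,s]\subset(0,1)$, it gives
$$
\Lambda_s(t):=\log\frac{\Psi'(s)}{\Psi'(t)}=\mathrm E\left[\frac{D\,\mathbf 1(t<S\le s)}{\Delta_H(S)}\right]. \tag{2.3}
$$
This has the form of a cumulative hazard, with $\Delta_H$ playing the role of the proportion at risk.

### 2.2. Identification

**Theorem 2.2.** *If $(X_1,X_2)$ is not comonotone, the law of $(\boldsymbol M,D)$ determines $F$ and the law of $N$, among all pairs of a distribution with continuous margins and a count distribution. If $(X_1,X_2)$ is comonotone, then $D=0$ almost surely, and for $d=2$ every count distribution is compatible with the law of $(\boldsymbol M,D)$.*

Two examples make the inversion explicit. Let $\tau_H$ be Kendall's $\tau$ of $(M_1,M_2)$, so that $\int_0^1\Delta_H=(1-\tau_H)/4$. If $N=m$ is constant, then $a(t)=(1-1/m)/(1-t)$. If $N$ has the Sibuya distribution with index $\alpha$, meaning $\phi(p)=p^\alpha$, then $a(t)=(1/\alpha-1)/t$. Hence, respectively,
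$$
1-\frac1m=\frac{4\,\mathrm E\{D(1-S)\}}{1-\tau_H},\qquad \frac1\alpha-1=\frac{4\,\mathrm E(DS)}{1-\tau_H},
$$
whatever the non-comonotone distribution $F^\circ$.

## 3. Inferring the Pickands function

### 3.1. A rank-based estimator

Let $(\boldsymbol M_i,D_i)$, $i=1,\dots,n$, be iid copies of $(\boldsymbol M,D)$, and let $H_n$ be the empirical distribution function of the $\boldsymbol M_i$. Set
$$
\widehat S_i=1-H_n^\circ(\boldsymbol M_i),\qquad \widehat\Delta(t)=t-n^{-1}\#\{i:\widehat S_i<t\}.
$$
Fix an integer $k\ge1$ and put $s=k/n$. Following (2.3), define
$$
\widehat\Lambda_s(t)=\sum_{i:\,t<\widehat S_i\le s}\frac{D_i}{\max\{n\widehat\Delta(\widehat S_i),1\}},\qquad
\widehat\chi(t)=\int_0^{\min(t,s)}e^{-\widehat\Lambda_s(u)}\,\mathrm du .
$$
The function $\widehat\chi$ estimates $\chi(t)=\Psi(\min(t,s))/\Psi'(s)$. With $p=\Psi(s)$, we then estimate
$$
T(\boldsymbol x)=\min\{1,\bar F(\boldsymbol x)/p\}\quad\text{by}\quad \widehat T(\boldsymbol x)=\widehat\chi(\bar H_n(\boldsymbol x))/\widehat\chi(s),\qquad \boldsymbol x\in[-\infty,\infty]^d .
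$$
Write $T_j$ and $\widehat T_j$ for these functions with all arguments but the $j$-th set to $\infty$, and let $\widehat q_j(z)=\inf\{x:\widehat T_j(x)\le z\}$. Our estimators are
$$
\widehat A_k(\boldsymbol z)=\widehat T\big(\widehat q_1(z_1),\dots,\widehat q_d(z_d)\big),\quad \boldsymbol z\in\mathcal S_d,\qquad\qquad \widehat\alpha_k=\widehat\chi(s)/s .
$$
They depend on the maxima only through their ranks. If all $D_i$ vanish, $\widehat A_k$ is the usual empirical stable-tail dependence function, truncated at one.

The target of $\widehat\alpha_k$ is $\pi(p)=p\phi'(p)/\phi(p)$. This is the probability that a block has exactly one exceedance of a level with tail probability $p$, given that it has at least one.

**Condition 3.1.** For constants $p_0\in(0,1/2]$, $c_0\in(0,1)$, $\kappa\ge1$, $B>0$, $\rho>0$ and all $p\in(0,p_0]$:

1. $\pi(p)\ge1/\kappa$;
2. $\ell_F^\circ(p)\ge(1+c_0)p$;
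3. $\sup_{\boldsymbol z\in\mathcal S_d}|\ell_F(p\boldsymbol z)/p-A_F(\boldsymbol z)|\le Bp^\rho$.

**Theorem 3.1.** *Assume parts 1 and 2 of Condition 3.1. Let $1\le k\le np_0/2$ and $p=\Psi(k/n)$. There is a constant $C$, depending only on $d,c_0,\kappa$, such that*
$$
\mathrm E|\widehat\alpha_k-\pi(p)|+\mathrm E\|\widehat T-T\|_\infty\le Ck^{-1/2}.
$$
*If part 3 also holds, then $\mathrm E\|\widehat A_k-A_F\|_\infty\le Ck^{-1/2}+Bp^\rho$.*

**Remark 3.1.** Part 2 holds for some $c_0,p_0$ whenever the upper tail dependence coefficient of $(X_1,X_2)$ is less than one. Part 3 is a standard second-order condition.

Part 1 holds, for some $\kappa$, for every count distribution considered by Hashorva et al. (2021). Indeed, $\pi(p)\to1$ as $p\downarrow0$ if $\mathrm EN<\infty$. If $\mathbb P(N>y)$ is regularly varying with index $-\alpha$, $\alpha\in(0,1]$, then $\pi(p)\to\alpha$ by Karamata's Tauberian theorem and the monotone density theorem (Bingham, Goldie and Teugels, 1987). In that case $\widehat\alpha_k$ is consistent for $\alpha$ when $k\to\infty$ and $k/n\to0$, even if $F$ belongs to no domain of attraction.

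### 3.2. Minimax rates

Fix the constants in Condition 3.1. Let $\mathcal N$ be the class of count distributions satisfying part 1, and $\mathcal F$ the class of distributions satisfying parts 2 and 3. For each count distribution, define $p_n$ and $r_n$ by
$$
n\,\phi(p_n)\,p_n^{2\rho}=1,\qquad r_n=p_n^\rho. \tag{3.1}
$$

The best choice of $k$ depends on the unknown $\phi$, so we select it from the data. Let $k_0$ be the largest power of two not exceeding $np_0/2$, and put $s_0=k_0/n$. Let $\widehat k$ be the largest power of two $k\le k_0$ such that
$$
k\left\{(k/n)\,e^{-\widehat\Lambda_{s_0}(k/n)}\right\}^{2\rho}\le1. \tag{3.2}
$$
The value $k=1$ always qualifies.

**Theorem 3.2.** *There are positive constants $c_1,c_2,c_3,n_0$, depending only on $d$ and the constants in Condition 3.1, such that the following hold for $n\ge n_0$.*

*(i) **One bit.** For every count distribution in $\mathcal N$,*
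$$
\sup_{F\in\mathcal F}\mathrm E\|\widehat A_{\widehat k}-A_F\|_\infty\le c_1r_n .
$$

*(ii) **Bits and counts.** For every count distribution in $\mathcal N$, and every estimator $\widetilde A$ that may use this distribution and the data $(\boldsymbol M_i,D_i,N_i)_{i\le n}$,*
$$
\sup_{F\in\mathcal F}\mathrm E\|\widetilde A-A_F\|_\infty\ge c_2r_n .
$$

*(iii) **Maxima only.** If $\kappa>1$, every estimator based only on $\boldsymbol M_1,\dots,\boldsymbol M_n$ has risk at least $c_3$ for some $F\in\mathcal F$ and some count distribution in $\mathcal N$.*

**Remark 3.2.** If $\mathrm EN<\infty$, then $r_n$ is of order $n^{-\rho/(2\rho+1)}$, the optimal rate for $n$ direct observations (Drees and Huang, 1998). If $\mathbb P(N>y)$ is asymptotic to a multiple of $y^{-\alpha}$ with $\alpha\in(0,1)$, then $r_n$ is of order $n^{-\rho/(2\rho+\alpha)}$. Thus $n$ aggregated records with unknown heavy-tailed counts give a faster rate than $n$ direct observations. No second-order assumption on the counts is needed.

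## 4. Discussion

For the inverse problem of Hashorva et al. (2021), it is enough to store whether two of the maxima were simultaneous. When $d\ge3$ and several pairs are dated, they must all yield the same function $a$ in (2.2). This is a testable implication of the model.

We have not derived limit distributions or sharp constants, and the rule (3.2) uses $\rho$ and $p_0$. The constants in Theorem 3.1 deteriorate as $c_0\downarrow0$, so the counts may still be valuable under very strong dependence. It also remains open whether, for $d\ge3$, the indicator that one observation attains all $d$ maxima can replace $D$.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

Let $g(v)=\mathrm Ev^N=1-\phi(1-v)$ and $V=F^\circ(\boldsymbol M)$, so that $S=\phi(1-V)$. Let $K$ be the distribution function of $F^\circ(\boldsymbol X)$. Define a finite measure on $[0,1]$ by
$$
\nu(E)=\mathbb P\{X_{1,1}>X_{2,1},\ X_{1,2}<X_{2,2},\ F^\circ(\max(\boldsymbol X_1,\boldsymbol X_2))\in E\}.
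$$

Almost surely there are no ties. Given $N=m$, split the event $\{D=0\}$ according to the observation attaining both maxima. Split $\{D=1\}$ according to the ordered pair of observations attaining them. In both cases the remaining observations must lie below the maxima in the first two components. Hence, with $0^0=1$,
$$
\begin{aligned}
\mathbb P(D=0,V\in\mathrm dv\mid N=m)&=mv^{m-1}K(\mathrm dv),\\
\mathbb P(D=1,V\in\mathrm dv\mid N=m)&=m(m-1)v^{m-2}\nu(\mathrm dv),
\end{aligned}\tag{A.1}
$$
where the second measure is zero for $m=1$.

The total masses add up to one. For $m\ge2$, integration by parts therefore gives
$$
m(m-1)\int v^{m-2}\nu(\mathrm dv)=1-m\int v^{m-1}K(\mathrm dv)=m(m-1)\int_0^1v^{m-2}\{K(v)-v\}\,\mathrm dv .
$$
A finite signed measure on $[0,1]$ is determined by its moments, so $\nu(\mathrm dv)=\{K(v)-v\}\,\mathrm dv$. Averaging (A.1) over $N$ yields
$$
\begin{aligned}
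\mathbb P(D=0,V\in\mathrm dv)&=g'(v)K(\mathrm dv),\\
\mathbb P(D=1,V\in\mathrm dv)&=g''(v)\{K(v)-v\}\,\mathrm dv.
\end{aligned}\tag{A.2}
$$

Add these measures over $[0,v]$, where $v<1$. Integrating by parts and using $g(0)=0$,
$$
\mathbb P(V\le v)=g'(v)K(v)-\int_0^vu\,g''(u)\,\mathrm du=g(v)+g'(v)\{K(v)-v\}.
$$
Put $p=1-v$. Then $K(v)-v=\Delta_F(p)$ and $\mathbb P(V\le v)-g(v)=\Delta_H(\phi(p))$, which proves the equality in (2.1).

Since $1-F^\circ(\boldsymbol X)\ge\max\{\bar F_1(X_1),\bar F_2(X_2)\}$, we have $\mathbb P\{1-F^\circ(\boldsymbol X)<p\}\le2p-\ell_F^\circ(p)$. This proves the inequality.

Finally, substitute $t=\phi(1-v)$ in the second line of (A.2). The density of $S$ on $\{D=1\}$ is
$$
\frac{-\phi''(p)}{\phi'(p)}\,\Delta_F(p)=\frac{-\phi''(p)}{\phi'(p)^2}\,\Delta_H(t)=\frac{\Psi''(t)}{\Psi'(t)}\,\Delta_H(t),
$$
which is (2.2). ∎

### A.2. Proof of Theorem 2.2

The law of $(\boldsymbol M,D)$ determines $H$, $\Delta_H$ and the left-hand side of (2.2). If $(X_1,X_2)$ is not comonotone, then $\ell^\circ_F(p)>p$ on an open interval, by continuity. By (2.1), $\Delta_H$ is also positive on an open interval. There (2.2) determines the continuous function $a$.

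On $(0,1)$ the function $\phi$ is real-analytic with $\phi'>0$. Hence $\Psi$ and $a$ are real-analytic, and $a$ is determined on all of $(0,1)$. The equation $\Psi''=a\Psi'$, with $\Psi(0)=0$ and $\Psi(1)=1$, then determines $\Psi$. This gives the law of $N$ and $\bar F=\Psi(\bar H)$.

In the comonotone case, one observation attains both maxima. Let $d=2$, and let $\widetilde\Psi$ correspond to any other count distribution. Then $1-\widetilde\Psi(\bar H)=\min_j\{1-\widetilde\Psi(\bar H_j)\}$ is a comonotone distribution function with continuous margins. Combined with that count distribution, it produces the same law of $(\boldsymbol M,D)$. ∎

### A.3. Proof of Theorem 3.1

Here $C$ denotes constants depending only on $d,c_0,\kappa$. Put $c=c_0/\kappa$, $b=2\kappa^2$ and $\Delta=\Delta_H$.

#### A.3.1. Preliminary results

**Lemma A.1.** *For $0<t\le\phi(p_0)$, and in particular for $0<t\le p_0$,*
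$$
ct\le\Delta(t)\le t,\qquad 0\le ta(t)\le b,\qquad \Psi(t)\le t\Psi'(t)\le\kappa\Psi(t).
$$

*Proof.* Let $p=\Psi(t)$. By (2.1), $\Delta(t)\ge c_0p\phi'(p)\ge ct$, and $\Delta(t)\le t$ by definition.

Let $Y$ be binomial with parameters $N$ and $p$, conditionally on $N$. Then
$$
-p^2\phi''(p)=2\,\mathbb P(Y=2)\le2\,\mathbb P(Y\ge1)=2\phi(p).
$$
Hence $ta(t)=-\phi(p)\phi''(p)/\phi'(p)^2\le2/\pi(p)^2\le b$.

The last pair of inequalities follows from the convexity of $\Psi$ and the identity $t\Psi'(t)=p/\pi(p)$. ∎

Let $R(t)=\mathbb P(S<t)$ and $J(t)=\mathbb P(D=1,S\le t)$. Denote by $R_n,J_n$ their empirical versions based on $S_i=1-H^\circ(\boldsymbol M_i)$, and by $\widehat R,\widehat J$ those based on $\widehat S_i$. For $0<\sigma\le p_0/2$, let $\varepsilon(\sigma)$ be the largest of
$$
\sup_{\boldsymbol x:\,\bar H(\boldsymbol x)\le2\sigma}|H_n(\boldsymbol x)-H(\boldsymbol x)|,\qquad \sup_{t\le2\sigma}|R_n(t)-R(t)|,\qquad \sup_{t\le2\sigma}|J_n(t)-J(t)| .
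$$

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If all members of a measurable VC class of sets lie in one set of probability at most $q$, then the expected uniform deviation of the empirical measure is at most a constant times $(q/n)^{1/2}$. The constant depends only on the VC index.

The events $\{\boldsymbol M\not\le\boldsymbol x\}$, $\{S<t\}$ and $\{D=1,S\le t\}$ appearing above form VC classes. They all lie in $\bigcup_j\{\bar H_j(M_j)\le2\sigma\}$, which has probability at most $2d\sigma$. Therefore
$$
\mathrm E\,\varepsilon(\sigma)\le C(\sigma/n)^{1/2}. \tag{A.3}
$$

If $\bar H(\boldsymbol x)>2\sigma$, continuity provides $\boldsymbol x'\ge\boldsymbol x$ with $\bar H(\boldsymbol x')=2\sigma$. Then $\bar H_n(\boldsymbol x)\ge\bar H_n(\boldsymbol x')\ge2\sigma-\varepsilon(\sigma)$. Consequently,
$$
|\min\{\bar H_n(\boldsymbol x),2\sigma\}-\min\{\bar H(\boldsymbol x),2\sigma\}|\le\varepsilon(\sigma),\qquad \boldsymbol x\in[-\infty,\infty]^d. \tag{A.4}
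$$

**Lemma A.2.** *Let $C_1=56(b+1)/c^2$. If $\varepsilon=\varepsilon(\sigma)\le c\sigma/8$, then for $u\in[\sigma/2,\sigma]$,*
$$
\Big|\sum_{i:\,u<\widehat S_i\le\sigma}\frac{D_i}{\max\{n\widehat\Delta(\widehat S_i),1\}}-\int_u^\sigma a(t)\,\mathrm dt\Big|\le C_1\frac\varepsilon\sigma .
$$

*Proof.* Let $t\in[\sigma/2,\sigma]$. By (A.4),
$$
\{S_i<t-\varepsilon\}\subset\{\widehat S_i<t\}\subset\{S_i<t+\varepsilon\},
$$
and likewise with weak inequalities. By (2.2) and Lemma A.1, $J$ is $b$-Lipschitz on $[0,2\sigma]$. Hence
$$
R(t-\varepsilon)-\varepsilon\le\widehat R(t)\le R(t+\varepsilon)+\varepsilon,\qquad |\widehat J(t)-J(t)|\le(b+1)\varepsilon. \tag{A.5}
$$
It follows that $\widehat\Delta(t)\ge\Delta(t+\varepsilon)-2\varepsilon\ge c\sigma/4$.

The numbers $n\widehat\Delta(\widehat S_i)$ in the sum are thus positive integers, so the sum equals $\int_{(u,\sigma]}\mathrm d\widehat J/\widehat\Delta$. By (2.2), the difference to be bounded is
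$$
\int_{(u,\sigma]}\frac{\mathrm d(\widehat J-J)}{\widehat\Delta}+\int_u^\sigma\Big(\frac1{\widehat\Delta}-\frac1\Delta\Big)\,\mathrm dJ .
$$

On $[\sigma/2,\sigma]$ the total variation of $\widehat\Delta$ is at most $\sigma/2+\widehat R(\sigma)\le3\sigma/2$. So the left-continuous function $1/\widehat\Delta$ has supremum at most $4/(c\sigma)$ and total variation at most $24/(c^2\sigma)$. Integration by parts and (A.5) bound the first term by $32(b+1)\varepsilon/(c^2\sigma)$.

For the second term, (A.5), the monotonicity of $R$ and the bound $R(t)\le t$ give
$$
\int_{\sigma/2}^\sigma|\widehat\Delta-\Delta|\,\mathrm dt\le\int_{\sigma/2}^\sigma\{R(t+\varepsilon)-R(t-\varepsilon)+\varepsilon\}\,\mathrm dt\le2\varepsilon R(\sigma+\varepsilon)+\frac{\varepsilon\sigma}2\le3\varepsilon\sigma .
$$
Since $\Delta\widehat\Delta\ge c^2\sigma^2/8$ and $J$ is $b$-Lipschitz, this term is at most $24b\varepsilon/(c^2\sigma)$. Adding the two bounds proves the lemma. ∎

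#### A.3.2. Conclusion

Put $\sigma_j=2^{-j}s$. For $m\ge0$ and $u\in[\sigma_{m+1},s]$,
$$
\min\{1,|\widehat\Lambda_s(u)-\Lambda_s(u)|\}\le C_1\sum_{j=0}^m\frac{\varepsilon(\sigma_j)}{\sigma_j}. \tag{A.6}
$$
If $\varepsilon(\sigma_j)\le c\sigma_j/8$ for all $j\le m$, this follows by summing Lemma A.2 over the dyadic intervals. Otherwise the right-hand side exceeds one.

For $x,y\ge0$ we have $|e^{-x}-e^{-y}|\le\min\{1,|x-y|\}$. Integrating (A.6) over the dyadic intervals and exchanging the sums gives
$$
\|\widehat\chi-\chi\|_\infty\le C_1\sum_{j\ge0}\frac{\varepsilon(\sigma_j)}{\sigma_j}\sum_{m\ge j}\sigma_{m+1}=C_1\sum_{j\ge0}\varepsilon(\sigma_j).
$$
By (A.3), $\mathrm E\|\widehat\chi-\chi\|_\infty\le C(s/n)^{1/2}=Csk^{-1/2}$. Since $\chi(s)/s=\pi(p)$, this proves the bound for $\widehat\alpha_k$.

Next, $T=\chi(\bar H)/\chi(s)$ by (1.1). The function $\chi$ is 1-Lipschitz and constant on $[s,1]$, and $\chi(s)\ge s/\kappa$. Using (A.4) and $0\le\widehat T\le1$, we get
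$$
e_n:=\|\widehat T-T\|_\infty\le\frac\kappa s\{2\|\widehat\chi-\chi\|_\infty+\varepsilon(s)\}.
$$
Hence $\mathrm Ee_n\le Ck^{-1/2}$.

Finally, $\widehat T_j$ is nonincreasing and right-continuous, and $T_j$ is continuous with $T_j(-\infty)=1$. Therefore $|T_j(\widehat q_j(z))-z|\le e_n$ for $z\in[0,1]$. Also,
$$
T(\boldsymbol x)=\min\{1,\ p^{-1}\ell_F(pT_1(x_1),\dots,pT_d(x_d))\},
$$
because both sides equal one when some $T_j(x_j)=1$, and the identity is immediate otherwise.

The function $\ell_F$ is 1-Lipschitz in each argument, and $\ell_F(p\boldsymbol z)\le p$ for $\boldsymbol z\in\mathcal S_d$. Thus
$$
|\widehat A_k(\boldsymbol z)-\ell_F(p\boldsymbol z)/p|\le(d+1)e_n .
$$
Since $p\le s\le p_0$, part 3 of Condition 3.1 completes the proof. ∎

### A.4. Proof of Theorem 3.2

Constants may now depend on $d$ and on all the constants in Condition 3.1.

#### A.4.1. The upper bound

Integrating $t\Psi'(t)\le\kappa\Psi(t)$ gives
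$$
\Psi(t')\le(t'/t)^\kappa\,\Psi(t),\qquad 0<t\le t'\le\phi(p_0). \tag{A.7}
$$
Let $k_*=n\phi(p_n)=r_n^{-2}$. Since $\phi(p)\ge p$, we have $p_n\le n^{-1/(2\rho+1)}$. By (A.7), $\phi(p_n)\le(p_n/p_0)^{1/\kappa}$ once $p_n\le p_0$. Hence $k_*\to\infty$ and $k_*/n\to0$, uniformly over $\mathcal N$.

Set $f(k)=k\Psi(k/n)^{2\rho}$. Then $f(k_*)=1$ and $f(k)/k$ is increasing.

Lemma A.1 and (A.7) give $p_0s_0^{\kappa-1}\le\Psi'(s_0)\le\kappa$, and $s_0>p_0/4$. So for $t\le s_0$, the quantity $te^{-\Lambda_{s_0}(t)}=t\Psi'(t)/\Psi'(s_0)$ lies between two positive constant multiples of $\Psi(t)$. Consequently there is a constant $b_1\ge1$ with the following property. Whenever $|\widehat\Lambda_{s_0}(k/n)-\Lambda_{s_0}(k/n)|<1$, the left-hand side of (3.2) lies in $[f(k)/b_1,\ b_1f(k)]$.

Let $k_1$ be the power of two in $(k_*/(2b_1),k_*/b_1]$. For large $n$ we have $1\le k_1\le k_0$. Let $E$ be the event that $|\widehat\Lambda_{s_0}-\Lambda_{s_0}|<1$ on $[k_1/n,s_0]$. Apply (A.6) with $s=s_0$, then Markov's inequality and (A.3). Summing a geometric series gives
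$$
\mathbb P(E^c)\le Ck_1^{-1/2}\le Cr_n .
$$

On $E$, the value $k_1$ satisfies (3.2), because $b_1f(k_1)\le b_1k_1/k_*\le1$. No $k\in(b_1k_*,k_0]$ satisfies it, because $f(k)/b_1\ge k/(b_1k_*)>1$. Thus on $E$, $\widehat k$ is one of the boundedly many powers of two in $[k_1,\min(b_1k_*,k_0)]$.

For each of these values, $k^{-1/2}\le Cr_n$, and $\Psi(k/n)\le b_1^\kappa p_n$ by (A.7). Summing the bound of Theorem 3.1 over them controls the risk on $E$. On $E^c$ the loss is at most one. This proves (i).

#### A.4.2. The lower bounds

Let $\vartheta:(0,1/2)\to(0,1)$ be measurable and let $Z$ be uniform on $(0,1/2)$. Given $Z$, draw a mark $(\xi_1,\xi_2)\in\{-1,1\}^2$ whose two signs are each fair and agree with probability $\vartheta(Z)$. Put
$$
X_j=\xi_j(1/2-Z)\quad(j=1,2),\qquad X_j=X_1\quad(j\ge3).
$$
The margins are uniform. For $\boldsymbol z\in[0,1/2]^d$ and $z'=\max_{j\ne2}z_j$,
$$
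\ell_F(\boldsymbol z)=z'+z_2-\int_0^{\min(z',z_2)}\vartheta(u)\,\mathrm du. \tag{A.8}
$$

Set
$$
\theta=(1-c_0)/2,\qquad \eta=\min\{B,\theta,(\theta c_0)^{1/2}/4\},\qquad \delta=\eta r_n .
$$
Let $F^{(0)}$ and $F^{(1)}$ correspond to $\vartheta\equiv\theta$ and $\vartheta=\theta+\delta\mathbf 1_{(0,p_n]}$, where $n$ is large enough that $p_n<1/2$.

Both satisfy part 2 of Condition 3.1, since $\vartheta\le1-c_0$. The error in part 3 is zero for $F^{(0)}$, and at most $\delta\mathbf 1(p>p_n)\le Bp^\rho$ for $F^{(1)}$. So both belong to $\mathcal F$. Their Pickands functions are at distance $\delta/2$.

Order the observations of a block by increasing $Z$. Let $I$ be the first position by which both $\xi_1=1$ and $\xi_2=1$ have occurred, or $I=N$ if there is none. Suppose the statistician is given $N$, all the values of $Z$, and the first $I$ marks. These determine $(\boldsymbol M,D,N)$. Indeed, $M_j$ is attained at the first observation with $\xi_j=1$ when there is one, and otherwise the whole block is revealed.

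The count and the values of $Z$ have the same law under both hypotheses. A revealed mark contributes nothing to the Kullback–Leibler divergence if $Z>p_n$. If $Z\le p_n$, the chi-square bound shows that it contributes at most
$$
\frac{\delta^2}{(\theta+\delta)(1-\theta-\delta)}\le\frac{\delta^2}{\theta c_0}.
$$

Under $F^{(0)}$ the marks are independent of $N$ and of the values of $Z$. The conditional mean of $I$ is therefore at most $4$, the sum of two mean waiting times for a fair sign. The probability that a block contains some $Z\le p_n$ is $\phi(2p_n)\le2\phi(p_n)$. By the chain rule and (3.1), the divergence for $n$ blocks is at most
$$
\frac{8n\phi(p_n)\delta^2}{\theta c_0}=\frac{8\eta^2}{\theta c_0}\le\frac12 .
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. The triangle inequality then shows that the two risks add up to at least $(\delta/2)(1-1/2)$. One of them is at least $\eta r_n/8$, which proves (ii).

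For (iii), choose $\beta\in[1/\kappa,1)$ with $(2-\theta)^\beta\ge1+c_0$. This is possible because $2-\theta>1+c_0$. The Sibuya distribution with index $\beta$ and the constant count $1$ both belong to $\mathcal N$.

Let $H$ be the distribution of the maximum of a Sibuya number of observations from $F^{(0)}$. By (1.1),
$$
\ell_H(\boldsymbol z)=\ell_{F^{(0)}}(\boldsymbol z^{1/\beta})^\beta .
$$
By (A.8), this function is homogeneous of order one on $[0,1/2]^d$, and $\ell^\circ_H(p)=(2-\theta)^\beta p$ for $p\le1/2$. Hence $H\in\mathcal F$.

The models $(F^{(0)},\text{Sibuya})$ and $(H,1)$ generate the same maxima. At $(1/2,1/2,0,\dots,0)$ their Pickands functions differ by $\{(2-\theta)-(2-\theta)^\beta\}/2>0$. Any estimator based on the maxima has risk at least half this difference under one of the two models. ∎
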